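# A NORMAL FORM FOR THE BOUND-CONSTRAINED EXACT DIFFERENTIABLE PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a change of variables, the primal-dual penalty function of Bertsekas on which Zavala and Anitescu base their trust-region method. Assume that the data are three times continuously differentiable and that the linear independence constraint qualification holds on a compact sublevel set of the feasible region. If β is small and αβ is large, then on all components of the corresponding penalty sublevel set that contain feasible points, the penalty function is the original objective plus 2m squares, where m is the number of equality constraints. The change of variables is a diffeomorphism that preserves active sets and fixes KKT points. Neither strict complementarity nor second-order sufficiency is needed, and semidefinite constraints are allowed. On this set, the two problems therefore have the same local minimizers, Kurdyka–Łojasiewicz exponents, and barrier heights. We also give explicit local coordinates in which the penalty function is as smooth as the data and its exact Hessian contains no third derivatives.

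**Key words.** nonlinear programming, exact differentiable penalty, normal form, degeneracy, semidefinite programming

**AMS subject classifications.** 49M37, 58K40, 90C22, 90C30

## 1. Problem Definition and Previous Work.

We study the nonlinear program (NLP)

$$\min_x\ f(x)\quad\text{s.t.}\quad h(x)=0_m,\quad x\ge 0, \tag{1.1}$$

with feasible set $F$ and partial Lagrangian $\mathcal L(x,\lambda)=f(x)+\lambda^Th(x)$. Zavala and Anitescu [16] solve it by minimizing over $x\ge0$ and $\lambda$ the exact differentiable penalty function (EDPF)

$$P(x,\lambda)=\mathcal L+\frac{\alpha}{2}\|h\|^2+2\beta\,\nabla_x\mathcal L^T\,\mathrm{diag}(x)\,\nabla_x\mathcal L,\qquad \alpha,\beta>0. \tag{1.2}$$

This function is due to Bertsekas [2], who derived it from that of Di Pillo and Grippo [4]. The method of [16] is meant to be stopped early, so it depends on the shape of $P$ away from solutions. Its exactness theory, however, treats one point at a time and assumes strict complementarity (SC) and second-order sufficiency. It is also observed in [16] that the third derivatives in $\nabla^2P$ can be dropped without losing superlinear convergence. This leads us to two questions.

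i) **Shape.** Which features of $P$ come from the NLP, and which are created by the penalty? Is $P$ simply the NLP in other coordinates?

ii) **Third derivatives.** Are they intrinsic to $P$, or is there a coordinate system in which they do not occur?

Existing results compare a penalty function with the constrained problem one property at a time. For exact augmented Lagrangians, Dolgopolik [5] matches global minimizers and stationary points on a sublevel set and shows that local minimizers of the penalty give local solutions. Fukuda and Lourenço [7] construct exact augmented Lagrangians for semidefinite constraints. Estrin et al. [6] obtain a sharp second-order threshold for Fletcher's function with bounds, assuming SC. For constraint dissolving functions with equality constraints only, Xiao, Liu, and Toh [14] match stationary points, local minimizers, and Łojasiewicz exponents. Xiao, Tang, Wang, and Toh [15] add a general convex set and match first- and second-order conditions, under a constant rank assumption weaker than ours. None of these works shows that the two problems are equivalent under a change of variables, and we know of no such result for an EDPF.

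We answer both questions for (1.2). Assume $C^3$ data and the linear independence constraint qualification (LICQ) on a compact set $\{x\in F: f(x)\le c\}$. For small $\beta$ and large $\alpha\beta$ we construct a diffeomorphism $(x,\lambda)\mapsto(y,v)$ such that

$$P(x,\lambda)=f(y)+\|v\|^2,\qquad y\in F,\quad v\in\mathbb R^{2m}. \tag{1.3}$$

It is defined on all components of $\{x\ge0,\ P\le c\}$ that contain feasible points, and $x$ and $y$ have the same active set. Every property invariant under such maps is thus transferred at once, however degenerate the stationary points are. We obtain three further results.

1. An explicit substitution removes the third derivatives near every regular point, as defined in Section 3.
2. At every local minimizer satisfying LICQ, and for every $\beta>0$, a local form of (1.3) gives the sharp threshold for $\alpha$.
3. In the setting of (1.3), a projected gradient step on $P$ makes constant relative progress near a KKT pair if and only if the NLP satisfies a Polyak–Łojasiewicz inequality there.

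Our proof uses the homotopy method of Moser [11] and Palais [12]. The result is modeled on the splitting lemma [8] and on the local normal forms for nondegenerate NLPs in [9]. The closest precedent for question ii) is the work of Themelis, Hermans, and Patrinos [13], who make the forward-backward envelope smoother by reparametrizing it with a gradient step.

Section 2 fixes notation. Section 3 answers question ii), and Section 4 answers question i). Section 5 gives the consequences for minimizers and descent methods. Section 6 illustrates the role of the assumptions, and Section 7 concludes.

## 2. Basic Properties and Notation.

We treat bounds and semidefinite constraints together. Let $\mathbb E$ be the space of symmetric block-diagonal matrices with fixed block sizes and inner product $\langle a,b\rangle=\operatorname{tr}(ab)$. We read $x\ge0$ as $x\in\mathcal K$, the positive semidefinite cone of $\mathbb E$. Blocks of size one give (1.1), which we call the *scalar case*.

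We write $x\sim y$ if $y=RxR^T$ for an invertible block-diagonal $R$. This equivalence relation preserves membership in $\mathcal K$ and the rank of each block. In the scalar case it preserves signs, and hence the active set.

Let $w=(x,\lambda)$ and $\Omega=\mathcal K\times\mathbb R^m$. We abbreviate

$$p=\nabla_x\mathcal L,\qquad H=\nabla_{x,x}\mathcal L,\qquad A=Dh(x),\qquad Xs=\tfrac12(xs+sx)\quad(s\in\mathbb E).$$

The EDPF problem is

$$\min_{w\in\Omega}\ P(w)=\mathcal L+\frac\alpha2\|h\|^2+2\beta\langle p,Xp\rangle . \tag{2.1}$$

A *KKT pair* satisfies $x\in F$, $p\in\mathcal K$, and $px=0$. For $x\in\mathcal K$, the operator $X$ is positive semidefinite with kernel $\{s: sx=0\}$. We denote its range by $\mathcal S$. In the scalar case, $\mathcal S$ is the subspace of inactive variables.

LICQ at $x\in\mathcal K$ means $\Sigma:=AXA^*\succ0$, or equivalently $A\mathcal S=\mathbb R^m$. For matrices this is constraint nondegeneracy. It implies Robinson's condition, so local minimizers have multipliers and the tangent cone to $F$ is $T_{\mathcal K}(x)\cap\ker A$ [3].

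Wherever $\Sigma\succ0$, put $\bar\lambda=-\Sigma^{-1}AX\nabla f$ and $\bar p=\nabla f+A^*\bar\lambda$. Then

$$AX\bar p=0,\qquad \langle p,Xp\rangle=\langle\bar p,X\bar p\rangle+(\lambda-\bar\lambda)^T\Sigma(\lambda-\bar\lambda). \tag{2.2}$$

At a KKT pair satisfying LICQ we have $\lambda=\bar\lambda(x)$. We write $F_c=\{x\in F:f(x)\le c\}$, and $\mathcal M$ for the manifold $\{x\in\mathbb E: h(x)=0,\ A\text{ is onto}\}$. Our assumptions on the NLP are the following.

- A1. The functions $f$ and $h$ are of class $C^k$, where $3\le k\le\infty$.
- A2. The set $F_c$ is nonempty and compact, and LICQ holds at each of its points.

## 3. Coordinates without Third Derivatives.

The function (2.1) is the Di Pillo–Grippo function written in slack variables $x=zz^T$. Moving $z$ to $z+\beta\nabla_z\mathcal L$ suggests the definitions

$$d=I+2\beta p,\qquad u=d\,x\,d,\qquad \mu=\lambda+\alpha h,\qquad \Psi(w)=(u,\mu).$$

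Where $d\succ0$, we have $u\sim x$, and we also put

$$q=d^{-1}p,\qquad Ws=2\beta\,(d^{-1}sx+xsd^{-1}).$$

The operator $W$ is self-adjoint. In the scalar case, $u_i=x_i(1+2\beta p_i)^2$ and $W=\mathrm{diag}(4\beta x_i/d_i)$. Dots denote derivatives along a direction $\dot w$, so that $\dot p=H\dot x+A^*\dot\lambda$ and $\dot h=A\dot x$.

PROPERTY 1. *Wherever $d\succ0$,*

$$\dot u=d(\dot x+W\dot p)d,\qquad \dot P=\langle q,\dot u\rangle+h^T\dot\mu. \tag{3.1}$$

*Proof:* We have $\dot u=d\dot xd+2\beta(\dot pxd+dx\dot p)$, which is the first identity. Since $p$ and $d$ commute,

$$\langle q,\dot u\rangle=\langle p,\dot x\rangle+2\beta\operatorname{tr}(p\dot xp)+4\beta\operatorname{tr}(px\dot p).$$

Adding $h^T\dot\lambda+\alpha h^T\dot h$ gives the derivative of (2.1). □

If $x\in\mathcal K$ and $d\succ0$, then

$$\langle s,Ws\rangle=4\beta\,\|d^{-1/2}sx^{1/2}\|^2. \tag{3.2}$$

Thus $W$ is positive semidefinite with range $\mathcal S$. Let $W^\dagger$ be its pseudoinverse.

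We call $w\in\Omega$ **β-regular** if LICQ holds, $d\succ0$, and $W^\dagger+H$ is positive definite on $\mathcal S\cap\ker A$. At such a point we define a symmetric matrix $T$ by

$$\eta^TT\eta=\min\{\langle\nu,(W^\dagger+H)\nu\rangle:\ \nu\in\mathcal S,\ A\nu=\eta\}. \tag{3.3}$$

We call $w$ **regular** if, in addition, $B:=\alpha I-T\succ0$.

These conditions extend those used in [16]. In the scalar case, the proof of Theorem 4.1 there requires that

$$G=\mathrm{diag}(d)+4\beta\sqrt XH\sqrt X\succ0,\qquad 4\alpha\beta A\sqrt XG^{-1}\sqrt XA^T\succ I.$$

Together with $d>0$, these inequalities imply regularity, with $T^{-1}=4\beta A\sqrt XG^{-1}\sqrt XA^T$.

PROPERTY 2. *Let $w$ be β-regular.*

(i) *The point $w$ is $t$-regular for every $t\in(0,\beta]$.*

(ii) *The derivative of $w\mapsto(u,h)$ is invertible. The direction $\dot w=Y\eta$ defined by $\dot u=0$ and $\dot h=\eta$ satisfies $\dot\lambda=-T\eta$.*

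*Proof:* (i) The matrix $I+2tp$ is positive definite on $[0,\beta]$, and $t(I+2tp)^{-1}$ increases with $t$. By (3.2), $W$ increases with $t$. Hence $W^\dagger$ decreases on the fixed subspace $\mathcal S$.

(ii) If $\dot u=0$, then $\dot x=-W\dot p\in\mathcal S$, and so

$$\langle\nu,(W^\dagger+H)\dot x\rangle=-(A\nu)^T\dot\lambda\qquad(\nu\in\mathcal S). \tag{3.4}$$

If also $\dot h=0$, the choice $\nu=\dot x$ gives $\dot x=0$, and LICQ then gives $\dot\lambda=0$. This proves invertibility.

For $\dot w=Y\eta$, (3.4) shows that $\dot x$ attains the minimum in (3.3), with value $-\eta^T\dot\lambda$. It remains to check that $\eta\mapsto-\dot\lambda$ is symmetric. For a second direction $\dot w'=Y\eta'$,

$$-\eta'^T\dot\lambda=\langle\dot x',H\dot x-\dot p\rangle=\langle\dot x',H\dot x\rangle+\langle W\dot p',\dot p\rangle, \tag{3.5}$$

which is symmetric in the two directions. □

THEOREM 3.1. *Let $f$ and $h$ be $C^k$ with $k\ge2$. Near any regular point, $\Psi$ is a $C^{k-1}$ diffeomorphism and $E=P\circ\Psi^{-1}$ is of class $C^k$. Moreover, $\nabla E\circ\Psi=(q,h)$ and*

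$$D\Psi^*\,(\nabla^2E\circ\Psi)\,D\Psi=\widehat Q:=\nabla^2\mathcal L+\nabla^2\mathcal L\begin{bmatrix}W&\\&\alpha I\end{bmatrix}\nabla^2\mathcal L. \tag{3.6}$$

*Proof:* If $\dot u=0$, then $\dot w=Y\dot h$ and $\dot\mu=B\dot h$. Hence $D\Psi$ is injective, and the inverse function theorem applies. By (3.1), $\nabla E=(q,h)\circ\Psi^{-1}$. This map is $C^{k-1}$, so $E$ is $C^k$.

From $2\beta q=I-d^{-1}$ we get $\dot q=d^{-1}\dot pd^{-1}$. The quadratic form on the left of (3.6) is therefore

$$\langle\dot u,\dot q\rangle+\dot\mu^T\dot h=\langle\dot x,\dot p\rangle+\dot\lambda^T\dot h+\langle\dot p,W\dot p\rangle+\alpha\|\dot h\|^2.$$

Since $(\dot p,\dot h)=\nabla^2\mathcal L\,\dot w$, this is the quadratic form of $\widehat Q$. □

In general $P$ is only $C^{k-1}$ as a function of $w$. The theorem shows that the missing derivative is recovered by a change of coordinates. In the scalar case, the approximate Hessian $Q$ of [16, (4.14)] satisfies

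$$\dot w^T(Q-\widehat Q)\dot w=8\beta\sum_ip_i\dot p_i\,(\dot x_i+\beta x_i\dot p_i/d_i).$$

The two matrices thus have the same reduced Hessian at a KKT pair.

Without bounds, the agreement is complete. For $P=\mathcal L+\frac12\nabla\mathcal L^TK\nabla\mathcal L$ with $K$ constant and symmetric, the map $\Psi=w+K\nabla\mathcal L$ gives $\dot P=\nabla\mathcal L^T\dot\Psi$. Wherever $D\Psi$ is invertible, the usual approximation $\nabla^2\mathcal L+\nabla^2\mathcal LK\nabla^2\mathcal L$ is then the exact Hessian in the coordinates $\Psi$, pulled back as in (3.6).

## 4. Normal Form of the Exact Penalty Formulation.

If $h(0)\ne0$, then $P(0,\cdot)$ is affine and nonconstant, so (2.1) is unbounded below for all $\alpha,\beta$. We must therefore select the relevant part of a sublevel set. Write $\Omega_c=\{w\in\Omega:P(w)\le c\}$. Our assumption on the parameters is the following.

- A3. The point $(x,\bar\lambda(x))$ is β-regular for every $x\in F_c$. There is a compact, relatively open subset $\mathcal C$ of $\Omega_c$ that consists of regular points and contains every point of $\Omega_c$ with $h(x)=0$.

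Since $\mathcal C$ is both open and closed in $\Omega_c$, *a path in $\Omega_c$ that meets $\mathcal C$ lies in $\mathcal C$.* We first show that A3 can always be met.

THEOREM 4.1. *Assume A1 and A2, and let $0<\sigma<\min_{F_c}\lambda_{\min}(\Sigma)$. There exists $\bar\beta>0$ such that A3 holds whenever $0<\beta\le\bar\beta$ and $\alpha\beta\ge1/\sigma$.*

*Proof:* Choose $\epsilon>0$ such that $\Sigma\succeq\sigma I$ on the compact set $\mathcal N=\{x\in\mathcal K:\operatorname{dist}(x,F_c)\le\epsilon\}$. Put $\delta=\lambda-\bar\lambda$. By (2.2) and the inequality $\delta^Th\ge-\beta\sigma\|\delta\|^2-\|h\|^2/(4\beta\sigma)$,

$$P\ge f+\bar\lambda^Th+\frac\alpha4\|h\|^2+\beta\sigma\|\delta\|^2\qquad(x\in\mathcal N). \tag{4.1}$$

At each $x\in\mathcal K$ with $\operatorname{dist}(x,F_c)=\epsilon$, either $h\ne0$ or $f>c$. By compactness, the right side of (4.1) exceeds $c$ at all such $x$ once $\alpha$ is large. This is the case when $\bar\beta$ is small.

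Consequently, $\mathcal C=\{w\in\Omega_c:x\in\mathcal N\}$ is relatively open in $\Omega_c$. It is compact by (4.1). It contains the points of $\Omega_c$ with $h=0$, because $f\le P$ at those points.

By (4.1), $\|\lambda\|=O(\beta^{-1/2})$ on $\mathcal C$, uniformly in $\alpha$. Hence $\beta p$ and $\beta H$ are $O(\beta^{1/2})$ on $\mathcal C$. The same holds at the points $(x,\bar\lambda(x))$ with $x\in F_c$. For small $\bar\beta$, all these points satisfy

$$\tfrac12I\preceq d\preceq\tfrac32I,\qquad \tfrac83\beta X\preceq W\preceq8\beta X,\qquad \|W\|\|H\|\le\tfrac12 .$$

Thus $\frac12W^\dagger\preceq W^\dagger+H\preceq\frac32W^\dagger$ on $\mathcal S$, which gives β-regularity. Finally, (3.3) gives

$$T\preceq\tfrac32(AWA^*)^{-1}\preceq\frac{9}{16\beta\sigma}I\prec\alpha I.\qquad\square$$

The theorem supports the rule, discussed in [2, 16], of keeping $\alpha\beta$ constant while decreasing $\beta$. We now state the main result.

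THEOREM 4.2. *Assume A1–A3. There is a $C^{k-2}$ diffeomorphism $\Phi:w\mapsto(y,v)$, from an open neighborhood of $\mathcal C$ in $\mathbb E\times\mathbb R^m$ onto an open subset of $\mathcal M\times\mathbb R^{2m}$, such that*

(i) *$P(w)=f(y)+\|v\|^2$ and $y\sim x$;*

(ii) *$\Phi(\mathcal C)=\{(y,v)\in F\times\mathbb R^{2m}:f(y)+\|v\|^2\le c\}$;*

(iii) *$\Phi(x^*,\lambda^*)=(x^*,0)$ for every KKT pair with $f(x^*)\le c$.*

*Proof:* We compose four changes of variables. Three are flows of $C^{k-2}$ vector fields, and such flows are $C^{k-2}$ diffeomorphisms between open sets. In each case we show that the relevant trajectories stay in a compact subset of the domain of the field, so that they exist on the whole time interval.

*Step 1: Separating the infeasibility.* Fix $\rho$ such that $B\prec\rho I$ on $\mathcal C$. At any point of $\mathbb E\times\mathbb R^m$ where $d\succ0$ and $D(u,h)$ is invertible, define $Y$ and $T$ as in Property 2(ii). These maps are $C^{k-2}$, and $T$ is symmetric by (3.5). Let $\mathcal O\supset\mathcal C$ be the open set of such points at which $0\prec B\prec\rho I$. By (3.1),

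$$DP\;Y\eta=h^TB\eta\qquad\text{on }\mathcal O. \tag{4.2}$$

Let $\gamma(w,\eta)$ be the value at time 1 of the solution in $\mathcal O$ of $w'=Y(w)\eta$ that starts at $w$. Along this solution, $h$ moves with velocity $\eta$ and $u$ is constant. In particular, $x=d^{-1}ud^{-1}$ stays in its equivalence class.

Let $\mathcal D$ be the set of pairs $(r,\eta)$ with $r\in\mathcal O\cap\{h=0\}$ for which $\gamma(r,\eta)$ is defined. It is open in $(\mathcal M\times\mathbb R^m)\times\mathbb R^m$ and star-shaped in $\eta$. By time reversal, $\gamma$ maps $\mathcal D$ diffeomorphically onto the open set where $\gamma(w,-h(w))$ is defined. The inverse is

$$w\mapsto\big(\gamma(w,-h(w)),\,h(w)\big).$$

Differentiating $(u,h)\circ\gamma=(u(r),\eta)$ in $\eta$ gives $\partial_\eta\gamma=Y$. Hence $\tilde P=P\circ\gamma$ satisfies

$$\nabla_\eta\tilde P=B\eta,\qquad \tilde P=P(r)+\eta^T\bar B\eta,\qquad \bar B=\int_0^1tB(\gamma(r,t\eta))\,dt, \tag{4.3}$$

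where $\bar B$ is $C^{k-2}$ and $0\prec\bar B\prec\frac\rho2I$.

Let $\mathcal C_0=\mathcal C\cap\{h=0\}$ and $\tilde{\mathcal C}=\{(r,\eta)\in\mathcal D:r\in\mathcal C_0,\ \tilde P\le c\}$. We claim that $\gamma(\tilde{\mathcal C})=\mathcal C$.

Start at $w\in\mathcal C$ with $\eta=-h(w)$. By (4.2), $P'=-(1-t)\eta^TB\eta\le0$ along the solution. It therefore stays in $\Omega_c$, hence in $\mathcal C$, and reaches $\mathcal C_0$ at time 1. Conversely, $\tilde P$ increases along rays in $\eta$. For $(r,\eta)\in\tilde{\mathcal C}$, the path $\gamma(r,t\eta)$ thus lies in $\Omega_c$, and hence in $\mathcal C$. This proves the claim, and $\tilde{\mathcal C}$ is compact.

We also have

$$\tilde{\mathcal C}_1:=\{(r,\eta)\in\mathcal C_0\times\mathbb R^m:\ P(r)+\tfrac\rho2\|\eta\|^2\le c\}\subset\tilde{\mathcal C}.$$

Indeed, for such a pair, (4.3) keeps $\gamma(r,t\eta)$ in $\mathcal C$ for as long as it exists with $t\le1$.

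*Step 2: The first $m$ squares.* For $t\in[0,1]$, define on $\mathcal D$

$$\tilde P_t=(1-t)\tilde P+t\big(P(r)+\tfrac\rho2\|\eta\|^2\big)\ \ge\ \tilde P,$$

and consider the equation

$$r'=0,\qquad \eta'=-\big((1-t)B+t\rho I\big)^{-1}\big(\tfrac\rho2I-\bar B\big)\eta. \tag{4.4}$$

By (4.3), $\tilde P_t$ is constant along solutions. A solution that starts in $\tilde{\mathcal C}$ at $t=0$, or in $\tilde{\mathcal C}_1$ at $t=1$, satisfies $\tilde P\le\tilde P_t\le c$ and stays in $\tilde{\mathcal C}$. The flow therefore maps $\tilde{\mathcal C}$ onto $\tilde{\mathcal C}_1$.

Put $a=\sqrt{\rho/2}\,\eta(1)$. In the coordinates $(r,a)$,

$$P=P(r)+\|a\|^2,\qquad \mathcal C=\{r\in\mathcal C_0,\ P(r)+\|a\|^2\le c\}.$$

Points $w$ with $h=0$ have coordinates $(w,0)$.

*Step 3: The other $m$ squares.* Write $r=(x,\lambda)$, now with $x\in\mathcal M$. Where $\Sigma\succ0$, replace $\lambda$ by $b=(2\beta\Sigma)^{1/2}(\lambda-\bar\lambda)$. By (2.2),

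$$P(r)=g_\beta(x)+\|b\|^2,\qquad g_t:=f+2t\langle\bar p,X\bar p\rangle.$$

By A3, $\mathcal C_0$ becomes $\{(x,b):x\in F_c,\ g_\beta(x)+\|b\|^2\le c\}$.

*Step 4: From $g_\beta$ to $f$.* For $t\in[0,\beta]$, let $d_t=I+2t\bar p$ and $Z_ts=d_t^{-1}sx+xsd_t^{-1}$. Evaluate $H$ at $(x,\bar\lambda(x))$, and consider the square linear system in $(V,\xi)\in\mathbb E\times\mathbb R^m$

$$V=-Z_ts,\qquad AV=0,\qquad\text{where}\quad s=\bar p+2tHV+A^*\xi. \tag{4.5}$$

This system is nonsingular for $x\in F_c$. For $t>0$, its homogeneous part reads $\dot u=0$, $\dot h=0$, with $t$ in place of $\beta$ and $\dot w=(V,\xi/(2t))$. Property 2 then applies. For $t=0$, it reads $V=-2XA^*\xi$ and $\Sigma\xi=0$. Hence $V$ is a $C^{k-2}$ tangent field on a neighborhood of $[0,\beta]\times F_c$ in $[0,\beta]\times\mathcal M$.

Using $AV=0$ and $AX\bar p=0$, we compute

$$Dg_t\,V=\langle d_t\bar p,V\rangle+4t\langle X\bar p,HV\rangle=\langle d_t\bar p,V\rangle+2\langle X\bar p,s-\bar p\rangle.$$

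The operator $Z_t$ is self-adjoint and $Z_t(d_t\bar p)=2X\bar p$. So the first term equals $-2\langle X\bar p,s\rangle$, and

$$Dg_t\,V=-2\langle X\bar p,\bar p\rangle=-\partial_tg_t.$$

Thus $g_t$ is constant along solutions of $x'=V$.

Moreover, $V=Nx+xN^T$ with $N=-d_t^{-1}s$. A solution therefore has the form $x(t)=R(t)x(t_0)R(t)^T$, where $R'=NR$ and $R(t_0)=I$. In particular, $x(t)\sim x(t_0)$.

A solution that starts in $\{x\in F_c:g_{t_0}\le c\}$ stays in $F$ and satisfies $f\le g_t\le c$. It thus stays in $F_c$ and exists on $[0,\beta]$. The flow from $t=\beta$ to $t=0$ is then a diffeomorphism $x\mapsto y$ with $f(y)=g_\beta(x)$, and it maps $\{x\in F_c:g_\beta\le c\}$ onto $F_c$.

Composing the four maps and setting $v=(a,b)$ proves (i) and (ii). At a KKT pair we have $h=0$ and $\lambda=\bar\lambda$, so $a=b=0$. We also have $\bar px=0$, so (4.5) is solved by $V=0$, $\xi=0$. This proves (iii). □

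If $f$ is convex and $h$ is affine, the theorem says that $P$ is convex on $\mathcal C$ in the coordinates $\Phi$. The next result is local and does not require $\beta$ to be small.

THEOREM 4.3. *Assume A1, and let $w^*$ be a KKT pair satisfying LICQ.*

(i) *Suppose that $w^*$ is β-regular and $B^*=B(w^*)$ is nonsingular. Then there is a $C^{k-2}$ diffeomorphism $w\mapsto(y,a,b)$, from a neighborhood of $w^*$ to a neighborhood of its image $(x^*,0,0)$ in $\mathcal M\times\mathbb R^{2m}$, such that $y\sim x$ and*

$$P(w)=f(y)+\tfrac12a^TB^*a+\|b\|^2.$$

(ii) *Suppose that $x^*$ is a local minimizer of the NLP. Then $w^*$ is β-regular for every $\beta>0$. It is a local minimizer of (2.1) if $\alpha>\lambda_{\max}(T(w^*))$, and it is not if $\alpha<\lambda_{\max}(T(w^*))$.*

*Proof:* (i) Repeat the four changes of variables, with $\rho I$ replaced by $B^*$ and $a=\eta(1)$. Take $\mathcal O$ to be a neighborhood of $w^*$ on which $(1-t)B+tB^*$ is nonsingular for all $t\in[0,1]$. The trajectories corresponding to $w^*$ are constant. Nearby trajectories therefore exist on the whole time interval, and no compactness argument is needed.

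(ii) We evaluate everything at $w^*$. Since $p\succeq0$, we have $d\succ0$. Among block-diagonal matrices, $R=I$ locally minimizes $f(RxR^T)$ subject to $h(RxR^T)=0$. The constraint derivative is onto by LICQ, and $\lambda^*$ is the multiplier because $px=0$. The second-order necessary condition gives

$$\langle\nu,H\nu\rangle+2\operatorname{tr}(pNxN^T)\ge0\qquad\text{whenever }\nu=Nx+xN^T\in\ker A.$$

A nonzero $\nu=Ws\in\ker A$ has this form with $N=2\beta d^{-1}s$. By (3.2),

$$\langle\nu,W^\dagger\nu\rangle=\langle s,Ws\rangle=\beta^{-1}\operatorname{tr}(NxN^T)+2\operatorname{tr}(pNxN^T).$$

Hence $\langle\nu,(W^\dagger+H)\nu\rangle\ge\beta^{-1}\operatorname{tr}(NxN^T)$. This is positive because $Nx\ne0$, so $w^*$ is β-regular.

If $B^*\succ0$, part (i) shows that $w^*$ is a local minimizer. If $\eta^TB^*\eta<0$ for some $\eta$, the solution of $w'=Y(w)\eta$ from $w^*$ stays in $\Omega$. By (3.1), $P'=t\,\eta^TB\eta<0$ along it for small $t>0$. □

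Part (ii) extends the first assertion of [16, Theorem 4.2] to all local minimizers satisfying LICQ, including nonisolated ones, and identifies the threshold.

## 5. Minimizers and Progress of Descent Methods.

The *slope* of a function $\varphi$ on a set $\mathcal Z$ at $\zeta$ is the upper limit of $(\varphi(\zeta)-\varphi(\zeta'))_+/\|\zeta-\zeta'\|$ as $\zeta'\to\zeta$ in $\mathcal Z$. It is zero at isolated points. For smooth $\varphi$ and a convex tangent cone, it is the norm of the projection of $-\nabla\varphi$ onto that cone.

We write $\pi$ for the slope of $P$ on $\Omega$, which is the norm of the projected gradient. We write $\pi_F$ for the slope of $f$ on $F$. Under LICQ, $\pi_F$ vanishes exactly at the KKT points.

A function has *Kurdyka–Łojasiewicz (KL) exponent* $\theta$ at $\zeta^*$ if its slope is at least $\kappa(\varphi(\zeta)-\varphi(\zeta^*))_+^\theta$ near $\zeta^*$, for some $\kappa>0$. The case $\theta=\frac12$ is the Polyak–Łojasiewicz inequality.

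THEOREM 5.1. *Assume A1–A3.*

(i) *The stationary points of (2.1) in $\mathcal C$ are exactly the KKT pairs with $f(x^*)\le c$.*

(ii) *Such a pair is a (strict) local minimizer of (2.1) if and only if $x^*$ is a (strict) local minimizer of the NLP.*

(iii) *For $\theta\in[\frac12,1)$, $P$ has KL exponent $\theta$ on $\Omega$ at such a pair if and only if $f$ has KL exponent $\theta$ on $F$ at $x^*$.*

(iv) *For every $c'\le c$, the set $\mathcal C\cap\Omega_{c'}$ is homotopy equivalent to $F_{c'}$. Two KKT pairs can be joined by a path in the former set if and only if their primal parts can be joined in the latter.*

*Proof:* Since $y\sim x$, the map $\Phi$ matches $\Omega$ with $F\times\mathbb R^{2m}$ near $\mathcal C$. It is locally bi-Lipschitz, so there is $\kappa_0\ge1$ such that

$$\kappa_0^{-1}\pi(w)\le\big(\pi_F(y)^2+4\|v\|^2\big)^{1/2}\le\kappa_0\,\pi(w) \tag{5.1}$$

for $w\in\Omega$ near $\mathcal C$. Parts (i) and (ii) follow from (5.1) and Theorem 4.2.

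For (iii), one direction follows by setting $v=0$. For the other, when $\|v\|\le1$,

$$\big(f(y)-f(x^*)+\|v\|^2\big)_+^\theta\le\big(f(y)-f(x^*)\big)_+^\theta+\|v\|.$$

For (iv), use the deformation $(y,v)\mapsto(y,tv)$ and Theorem 4.2(iii). □

By (iv), allowing infeasibility within $\mathcal C$ neither raises nor lowers any barrier between solutions.

One design goal in [16] is that each inexpensive minor iteration should make constant progress near a solution. We now characterize when a projected gradient step does so. Let $\ell>0$ be a Lipschitz constant of $\nabla P$ on a compact convex set containing the points within distance 2 of $\mathcal C$. Choose $0<\tau\le1/\ell$ such that $\tau\|\nabla P\|\le1$ on that set, and put

$$w^+=\mathrm{Proj}_\Omega(w-\tau\nabla P(w)).$$

THEOREM 5.2. *Assume A1–A3.*

(i) *Let $w^*\in\mathcal C$ be a KKT pair. There exists $\kappa>0$ such that*

$$P(w)-P(w^+)\ge\kappa\,(P(w)-P(w^*))\qquad\text{for all }w\in\Omega\text{ near }w^*$$

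*if and only if $f$ has KL exponent $\frac12$ on $F$ at $x^*$.*

(ii) *Let $\{w^j\}\subset\mathcal C$ satisfy $P(w^{j+1})\le P((w^j)^+)$. Then $P(w^j)$ decreases to the objective value $P^\infty$ of a KKT point. Put $e_j=P(w^j)-P^\infty$, and suppose that $f$ has KL exponent $\theta\in[\frac12,1)$ at every KKT point in $F_c$. Then $e_j\to0$ Q-linearly if $\theta=\frac12$, and $e_j=O(j^{-1/(2\theta-1)})$ otherwise.*

(iii) *If $f$ is convex and $h$ is affine, every sequence as in (ii) satisfies $P^\infty=\min_Ff$ and $e_j=O(1/j)$, with no KL assumption.*

*Proof:* Let $w\in\Omega$ be within distance 1 of $\mathcal C$, and put $\Delta=\|w^+-w\|$. The optimality condition of the projection gives

$$\Delta^2/\tau\le-\langle\nabla P(w),w^+-w\rangle\le\pi(w)\Delta,\qquad \pi(w^+)\le2\Delta/\tau.$$

With the Lipschitz bound on $\nabla P$, these imply

$$\frac\tau8\,\pi(w^+)^2\le P(w)-P(w^+)\le\frac{3\tau}2\,\pi(w)^2. \tag{5.2}$$

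They also show that $P\le P(w)$ on the segment from $w$ to $w^+$. Hence $w^+\in\mathcal C$ if $w\in\mathcal C$.

(i) By the right inequality of (5.2), constant progress implies that $P$ has KL exponent $\frac12$. Conversely, that exponent and the left inequality bound $P(w^+)-P(w^*)$ by a multiple of $P(w)-P(w^+)$, because $w^+\to w^*$ as $w\to w^*$. Adding $P(w)-P(w^+)$ to both sides gives constant progress. Now apply Theorem 5.1(iii).

(ii) We follow the standard argument of [1]. By (5.2), $\pi((w^j)^+)\to0$. Since $\pi$ is lower semicontinuous, the cluster points of $(w^j)^+$ form a compact set of KKT pairs with value $P^\infty$. Cover this set by finitely many neighborhoods on which the KL inequality for $P$ holds. For large $j$, (5.2) then gives

$$e_j-e_{j+1}\ge\kappa_1e_{j+1}^{2\theta},\qquad\kappa_1>0. \tag{5.3}$$

This settles the case $\theta=\frac12$. Otherwise let $\omega=2\theta-1$, and suppose that all $e_j$ are positive. The difference $e_{j+1}^{-\omega}-e_j^{-\omega}$ is at least $\omega\kappa_14^{-\theta}$ if $e_{j+1}\ge e_j/2$, and at least $(2^\omega-1)e_0^{-\omega}$ if not. Thus $e_j^{-\omega}$ grows at least linearly.

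(iii) Convexity gives $f(y)-\min_Ff\le\operatorname{diam}(F_c)\,\pi_F(y)$ on $F_c$. Since $v$ is bounded on $\mathcal C$, (5.1) bounds $P-\min_Ff$ by a multiple of $\pi$ there. Hence $P^\infty=\min_Ff$, and (5.3) holds with $\theta=1$. The argument in (ii) gives the rate. □

Parts (ii) and (iii) allow any refinement of the projected gradient step, stopped at any time, provided that it does not increase $P$ and remains in $\mathcal C$. In the scalar case, every quadratic program with affine constraints has KL exponent $\frac12$ [10]. Under A2 and A3, the values therefore converge linearly for such problems, convex or not, without SC or isolated solutions.

## 6. Examples.

All examples are in the scalar case.

**6.1. Constraint Qualification.** Suppose that LICQ fails at $\bar x\in F$, so that $XA^T\xi=0$ for some $\xi\ne0$. Take

$$f(x)=\|x-\bar x\|^2+\sum_{i:\,\bar x_i=0}x_i.$$

For all small $|t|$, the point $(\bar x,t\xi)$ is a KKT pair with $P=0$. However, $f(y)+\|v\|^2$ vanishes at only one point of $F\times\mathbb R^{2m}$. No injective map can then satisfy (1.3) near $(\bar x,0)$, whatever $\alpha$ and $\beta$ are. Thus LICQ is necessary if the normal form is to hold for every objective.

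**6.2. Choice of β.** Let $f=-\frac12(x_1-1)^2$ and $h=x_2-1$. The KKT pair $x=(1,1)$, $\lambda=0$ is β-regular exactly when $\beta<\frac14$. At this pair,

$$\nabla^2P=\begin{bmatrix}4\beta-1&0&0\\0&\alpha&1\\0&1&4\beta\end{bmatrix}.$$

If $\beta>\frac14$ and $4\alpha\beta>1$, this maximizer of the NLP becomes a strict local minimizer of $P$. The β-regularity assumption therefore cannot be dropped.

**6.3. Squared Slacks.** Let $f=\frac12x_1^2$ and $h=x_2-1$, with $4\alpha\beta>1$. By Theorem 4.3, $P$ has KL exponent $\frac12$ at the solution. Now substitute $x=z^2$, which gives the unconstrained function from which (1.2) was derived. Along $z_2=1$, $\lambda=0$, its value is $\frac12z_1^4+2\beta z_1^6$ and its gradient is $O(|z_1|^3)$. The exponent $\frac12$ is lost. Keeping the bounds explicit is thus essential when SC fails.

## 7. Conclusions and Future Work.

For $C^3$ data, under LICQ on a compact feasible sublevel set, and for suitable parameters, we have shown that the EDPF on the set $\mathcal C$ is the NLP together with $2m$ independent quadratic variables. At regular points, its third derivatives are an effect of the coordinates.

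The normal form does not describe $P$ outside $\mathcal C$, where it may be unbounded below. The map $\Phi$ is defined by differential equations and is intended as a tool for analysis. In contrast, $\Psi$ and $\widehat Q$ are explicit. In the scalar case, a product with $\widehat Q$ needs only two products with $\nabla^2\mathcal L$ and diagonal scalings. We leave for future work a trust-region method built on $\widehat Q$, and a version of Theorem 4.2 that is uniform in the time parameter of model predictive control.
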